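\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Rounding Up the Separation: Exact Worst-Case\\ Condition Numbers of Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of super-resolution depends on the condition number $\kappa$ of a Vandermonde matrix with $m$ rows whose nodes lie on the unit circle at separation $\Delta$. Moitra proved that $\kappa^2\le(\tau+1)/(\tau-1)$ when $\tau=(m-1)\Delta>1$. We show that $\tau$ can be rounded up. Unless $\tau$ is an integer or lies shortly after one, the worst-case value of $\kappa^2$ is exactly $(\lceil\tau\rceil+1)/(\lceil\tau\rceil-1)$. This settles a set of $\tau$ of density one, which includes at least two fifths of every interval between consecutive positive integers. For example, the worst case is $\kappa^2=3$ throughout $1.6\le\tau<2$. We also locate the point where rounding becomes valid: the fractional part of $\tau$ must reach $(c_*+o(1))/\sqrt\tau$, where $c_*=0.4969\ldots$ is explicit.

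Each of the two extreme singular values is bounded optimally, so we obtain the exact constants in the large sieve inequality and in Ingham's inequality on the same range. These constants are beyond the reach of the classical argument with band-limited majorants and minorants. Our proof uses functions whose bandwidth is too large for that argument, and pays for the resulting cross terms with the amount by which the functions miss the interval they approximate.
\end{abstract}

\section{Introduction}

\subsection{Background}

In super-resolution we observe low-frequency measurements of $k\ge2$ point sources, and wish to find their locations $f_j\in[0,1)$ and coefficients $u_j\in\mathbb C$. Write $e(t)=e^{2\pi it}$. A block of $m$ consecutive measurements has the form $Vu$ plus noise, where
$$V=\big(e(\ell f_j)\big)_{0\le\ell<m,\ 1\le j\le k}$$
is a Vandermonde matrix. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest values of $\|Vu\|$ on unit vectors, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. Let $\Delta$ be the least wrap-around distance between two locations.

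How large can $\kappa$ be if we know only that the sources are separated? The quantity of interest is
$$\kappa_*(\tau)=\sup\{\kappa(V):(m-1)\Delta>\tau\},$$
where the supremum is over all $m$, $k$ and $f_1,\dots,f_k$. The main estimate of Moitra \cite[Theorem 1.1]{Mo} says that
\begin{equation}\label{eq:moitra}
\kappa_*(\tau)^2\le\frac{\tau+1}{\tau-1}\qquad(\tau>1).
\end{equation}
From it he derived noise tolerance bounds for the matrix pencil method. He also showed that the condition number can be exponentially large when $\tau<1$. Thus the location of the phase transition is known. This paper is about the value of $\kappa_*$ on the stable side.

\subsection{Previous Work and Connections}

The standard bounds on the two singular values are
\begin{equation}\label{eq:classical}
m+1-1/\Delta\ \le\ \sigma_{\min}^2\ \le\ \sigma_{\max}^2\ \le\ m-1+1/\Delta .
\end{equation}
The upper bound is Selberg's form of the large sieve inequality; see \cite{Mn}. The lower bound is due to Diederichs \cite{Di}. It refines Moitra's $m-1-1/\Delta$ and an intermediate bound of Aubel and B\"olcskei \cite{AB}. Liao and Fannjiang \cite{LF} obtained related estimates by Ingham's method \cite{In}, and Kunis and Nagel \cite{KN} give lower bounds on $\kappa$. Roots of unity attain the two ends of \eqref{eq:classical} in cases where $(m+1)\Delta$, respectively $(m-1)\Delta$, is an integer. As $m\to\infty$ with $\tau$ fixed, \eqref{eq:classical} reduces to \eqref{eq:moitra}.

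The continuous form of \eqref{eq:classical} is due to Montgomery and Vaughan \cite{MV}. If an exponential sum has $\Delta$-separated frequencies and a unit coefficient vector, then its energy on an interval of length $T$ lies within $1/\Delta$ of $T$. Selberg's proof encloses the indicator of the interval between two functions with spectrum in $[-\Delta,\Delta]$. His functions are not the best ones when $\tau=T\Delta$ is not an integer. Littmann \cite{Li} found the best ones, extending work of Donoho and Logan \cite{DL}, and their integrals differ by
\begin{equation}\label{eq:littmann}
\frac{2T}{\tau+|\sin\pi\tau|/\pi}.
\end{equation}
So this method cannot confine the energy to a shorter range than \eqref{eq:littmann}. We know of no earlier work that finds the optimal constants at a non-integer $\tau>1$.

\paragraph{Further Connections}
Much recent work concerns the other side of the transition. For example, Barnett \cite{Ba} and Shah and Urschel \cite{SU} study the exponential growth of the condition number of Fourier submatrices. Those results address a different regime from ours.

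\subsection{Our Results and Techniques}

Throughout, $q\ge2$ is an integer and
$$\theta_q=\min\Big(\frac35,\ \sqrt{\frac2{q+3}}\Big).$$
Our main result is that $(m\pm1)\Delta$ can be rounded up to $q$ in \eqref{eq:classical}.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] If $(m-1)\Delta>q-1+\theta_q$, then $\sigma_{\max}^2\le(m-1)(1+1/q)$.
\item[(b)] If $(m+1)\Delta>q-1+\theta_q$, then $\sigma_{\min}^2\ge(m+1)(1-1/q)$.
\end{itemize}
\end{theorem}

For the $k$th roots of unity we have $\sigma_{\max}^2=k\lceil m/k\rceil$ and $\sigma_{\min}^2=k\lfloor m/k\rfloor$. Hence (a) is an equality when $m=qk+1$, and (b) is an equality when $m=qk-1$. Both extremes can also be approached by the same matrix, which gives:

\begin{theorem}\label{thm:exact}
If $q-1+\theta_q\le\tau<q$, then $\displaystyle\kappa_*(\tau)^2=\frac{q+1}{q-1}$.
\end{theorem}

The graph of $\kappa_*^2$ therefore has long flat steps. It equals $3$ on $[1.6,2)$, $2$ on $[2.58,3)$ and $5/3$ on $[3.54,4)$. At $\tau=1.6$, the bound \eqref{eq:moitra} gives $13/3$. On a step, allowing the sources to come closer does not make the worst case any worse. Error bounds that are stated in terms of $\sigma_{\min}$ and $\kappa$, such as those in \cite{Mo}, inherit the new constants.

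We prove the continuous form first. It confines the energy to within $T/q$ of $T$ when $T\Delta\ge q-1+\theta_q$. For $\tau=T\Delta<q$ this range is strictly shorter than \eqref{eq:littmann}, because $q-\tau>|\sin\pi\tau|/\pi$.

Some margin $\theta_q$ is necessary, and we find its exact asymptotic size. Let
$$c_*=\Big(\frac2{\pi^2}\int_0^1\frac{\sin^2\pi r}{r}\,dr\Big)^{1/2}=0.4969\ldots$$

\begin{theorem}\label{thm:edge}
Fix $c>0$ and let $q$ be sufficiently large in terms of $c$.
\begin{itemize}
\item[(a)] If $c>c_*$, then Theorems~\ref{thm:main} and~\ref{thm:exact} hold with $c/\sqrt q$ in place of $\theta_q$.
\item[(b)] If $c<c_*$, then both parts of Theorem~\ref{thm:main} fail with $c/\sqrt q$ in place of $\theta_q$, and $\kappa_*(q-1+c/\sqrt q)^2>(q+1)/(q-1)$.
\end{itemize}
\end{theorem}

We do not determine $\kappa_*$ on the short intervals between the steps, including the one next to $\tau=1$. For large $q$ we do improve the bound there; see the end of Section~\ref{sec:margin}.

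The idea of the proof is to use the majorant and minorant that would be appropriate if $\tau$ were equal to $q$. Neighboring sources that are too close then produce cross terms. For integer lengths the extremal functions are not unique, an observation that goes back to Selberg (see \cite{GV,Di}). We pick the ones with the fastest decay; for $q=3$ our minorant is the function in \cite[Lemma 3.4]{Di}. With this choice a cross term is harmful only when the two coefficients have a particular relative sign.

The classical argument discards the energy of the signal weighted by the difference between the extremal function and the indicator. We call this quantity the \emph{slack}, and we keep it. Replacing each source by a sinusoidal pulse, in the spirit of Ingham \cite{In}, we show that the slack dominates a sum of local terms, one for each gap. A harmful sign forces two neighboring pulses to fit together badly, and the corresponding local term pays for the cross term.

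\section{The Optimal Condition Number}\label{sec:upper}

\subsection{The Sinc Matrix}

We write $\widehat g(t)=\int g(x)e(xt)\,dx$ and $\sinc x=\sin(\pi x)/(\pi x)$. For a finite set $X=\{X_1<X_2<\cdots\}\subset\R$, let $M_X=(\sinc(X_j-X_l))_{j,l}$. The \emph{gaps} of $X$ are the numbers $X_{j+1}-X_j$. The following reduction is standard; its first part is a form of a device of Paul Cohen described in \cite{Mn}.

\begin{lemma}\label{lem:transfer}
\begin{itemize}
\item[(a)] Suppose that the eigenvalues of $M_X$ are at most $\lambda$ whenever all gaps of $X$ are at least $\tau$. Then $\sigma_{\max}^2\le(m-1)\lambda$ whenever $(m-1)\Delta>\tau$. If instead the eigenvalues are always at least $\lambda$, then $\sigma_{\min}^2\ge(m+1)\lambda$ whenever $(m+1)\Delta>\tau$.
\item[(b)] If all gaps of $X$ exceed $\tau$, then $\kappa_*(\tau)^2\ge\lambda_{\max}(M_X)/\lambda_{\min}(M_X)$.
\end{itemize}
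\end{lemma}

\begin{proof}
On an interval $I$ of length $T$, the Gram matrix of the exponentials with frequency set $Y$ is unitarily similar to $TM_{TY}$. Let $v(t)=\sum u_je(f_jt)$, and let $h$ be a $1$-periodic trigonometric polynomial with $\int_0^1|h|^2=1$. The product $hv$ has $\Delta$-separated frequencies and coefficient norm $\|u\|$. So if $T\Delta\ge\tau$, then $\int_I|hv|^2$ is at most, respectively at least, $T\lambda\|u\|^2$.

By density we may take $h=\eta^{-1/2}$ on $[0,\eta]+\Z$ and $h=0$ elsewhere. Choose $I=[0,m-1+\eta]$, respectively $I=[-1+\eta,m]$. In both cases the integral tends to $\|Vu\|^2$ as $\eta\to0$, which proves (a).

For (b), note that $V^HV$ is unitarily similar to the matrix with diagonal $m$ and off-diagonal entries
\begin{equation}\label{eq:gram}
\frac{\sin\pi m(f_j-f_l)}{\sin\pi(f_j-f_l)}.
\end{equation}
Take $f_j=X_j/m$, divide by $m$, and let $m\to\infty$.
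\end{proof}

We treat the two bounds together. Fix a sign $\pm$, and put
$$N=q\pm1,\qquad E=[-q/2,q/2],\qquad x_j=X_j/q,\qquad v(t)=\sum_ju_je(x_jt).$$
Then $\int_E|v|^2=q\,u^HM_Xu$. Since $M_X$ is real, we may assume that $u$ is real. The inequality we want is
\begin{equation}\label{eq:goal}
\pm\Big(N\|u\|^2-\int_E|v|^2\Big)\ge0 .
\end{equation}
Write $x_{j+1}-x_j=1-y_j/q$. The gaps of $X$ are at least $q-1+\theta$ exactly when all $y_j\le1-\theta$. We always assume that $y_j<1$, so consecutive $x_j$ are more than $1/2$ apart.

\subsection{The Extremal Functions}

Along with $t$ we use the variables
$$s=t+q/2,\qquad p=s(q-s)=q^2/4-t^2 .$$

\begin{definition}
Let $\mathcal R_+=\{0,\dots,q\}$ and $\mathcal R_-=\{1,\dots,q-1\}$, so that $|\mathcal R_\pm|=N$. Set
$$\psi_\pm(t)=\frac{\sin^2\pi s}{\pi^2}\Big(\sum_{r\in\mathcal R_\pm}\frac1{(s-r)^2}+\frac Np\Big).$$
For $s\notin\Z$, define $H_\pm(s)$ by $\pm(\psi_\pm-1_E)=\pi^{-2}\sin^2(\pi s)H_\pm(s)$.
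\end{definition}

We need to know by how much $\psi_+$ majorizes $1_E$ and $\psi_-$ minorizes it.

\begin{lemma}\label{lem:H}
$\displaystyle H_\pm(s)\ge\frac{qN}{2p^2+q|p|}=\frac N{|p|}-\frac N{|p|+q/2}$.
\end{lemma}

\begin{proof}
For $s>0$ let $Z(s)=\sum_{r\ge0}(s+r)^{-2}$. The trapezoid and midpoint rules give $Z(s)\ge1/s+1/(2s^2)$ and $Z(s+1)\le1/(s+1/2)$. Recall also that $\sum_{r\in\Z}(s-r)^{-2}=\pi^2/\sin^2\pi s$. For $0<s<q$ we obtain
\begin{align*}
H_-(s)&=Z(s)+Z(q-s)-\frac{q-1}p\ \ge\ \frac qp+\frac{q^2-2p}{2p^2}-\frac{q-1}p=\frac{q^2}{2p^2},\\
H_+(s)&=\frac{q+1}p-Z(s+1)-Z(q-s+1)\ \ge\ \frac{q+1}p-\frac{q+1}{p+q/2+1/4}.
\end{align*}
Both bounds suffice. By the symmetry $s\mapsto q-s$, it remains to treat $s=-a<0$. Here $|p|=a(a+q)$ and
$$H_-(s)=\frac{q-1}{|p|}-\sum_{r=1}^{q-1}\frac1{(a+r)^2},\qquad H_+(s)=\sum_{r=0}^q\frac1{(a+r)^2}-\frac{q+1}{|p|}.$$

For $H_-$, put $P_r=a^2+r(a+1/2)$. Expanding gives $P_1(a+r)^2-P_rP_{r+1}=r(r-1)/4$. Thus for $r\ge1$,
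$$\frac1{(a+r)^2}\le\frac{P_1}{P_rP_{r+1}}=\frac r{P_{r+1}}-\frac{r-1}{P_r}.$$
The sum in $H_-$ is therefore at most $(q-1)/P_q=(q-1)/(|p|+q/2)$, as required.

For $H_+$, put $Q_r=\frac{r+1}{a(a+r)}+\frac{r(r+1)}{2a^2(a+r)^2}$. Then $Q_0=a^{-2}$, and for $r\ge1$,
$$\frac1{(a+r)^2}-(Q_r-Q_{r-1})=\frac{r(r-1)}{2a^2(a+r)^2(a+r-1)^2}\ge0 .$$
The sum in $H_+$ is therefore at least $Q_q$, and so $H_+\ge q(q+1)/(2p^2)$.
\end{proof}

Next we compute the cross terms. For $0\le y\le1$ let
$$\Gamma(y)=\frac{\sin\pi y}\pi-y\cos\pi y=\int_0^y\pi r\sin\pi r\,dr .$$
This function increases from $0$ to $1$.

\begin{lemma}\label{lem:FT}
The function $\widehat\psi_\pm$ is even, vanishes outside $(-1,1)$, and has $\widehat\psi_\pm(0)=N$. For $0<y<1$ we have $\widehat\psi_\pm(1-y/q)=\mp(-1)^q\gamma_\pm(y)$, where
$$0\le\gamma_-(y)\le\frac{\Gamma(y)}q\le\gamma_+(y)\le\frac{(q+1)\Gamma(y)}{q^2}.$$
If $q=2$, then $\gamma_-(y)=(\pi y-\sin\pi y)/(2\pi)$.
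\end{lemma}

\begin{proof}
The transform of $(1-|x|)_+$ is $\sinc^2t$. Direct integration shows that the transform of $(\pi q)^{-1}\sin(\pi q|x|)1_{|x|\le1}$ is $\sin^2(\pi s)/(\pi^2p)$. Hence $\widehat\psi_\pm$ vanishes outside $(-1,1)$, and for $0\le d\le1$,
$$\widehat\psi_\pm(d)=(1-d)\frac{\sin\pi Nd}{\sin\pi d}+\frac Nq\cdot\frac{\sin\pi qd}\pi .$$
This gives the value at $0$ and the formula for $q=2$. Now put $d=1-z$ with $z=y/q$, and expand $\sin\pi Nz=\sin\pi(y\pm z)$. The result is
$$\gamma_\pm(y)=\frac{\Gamma(y)}q\pm\frac{\sin\pi y}\pi(1-\pi z\cot\pi z).$$
Since $1-\pi z\cot\pi z=\sum_{r\ge1}2z^2/(r^2-z^2)$, this quantity lies between $0$ and $q^{-2}(1-\pi y\cot\pi y)$. The term after the sign $\pm$ thus lies between $0$ and $\Gamma(y)/q^2$.
\end{proof}

Define the slack by
$$\Lambda=\int_\R\frac{\sin^2\pi s}{\pi^2}H_\pm(s)|v(t)|^2\,dt .$$
When we expand $\int\psi_\pm|v|^2$, only the diagonal terms and the neighboring pairs with $y_j>0$ survive. So we have the exact identity
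\begin{equation}\label{eq:identity}
\pm\Big(N\|u\|^2-\int_E|v|^2\Big)=\Lambda+2\sum_{j:\,y_j>0}\gamma_\pm(y_j)(-1)^qu_ju_{j+1}.
\end{equation}
Call gap $j$ \emph{bad} if $y_j>0$ and $(-1)^qu_ju_{j+1}<0$. Only bad gaps contribute negative terms to \eqref{eq:identity}.

\subsection{Localizing the Slack}

Define a pulse and a train of pulses by
$$b(x)=\sin\big(\pi q(x+1/2)\big)1_{|x|\le1/2},\qquad\Phi(x)=\sum_ju_jb(x-x_j).$$
On $[x_j,x_{j+1}]$ only pulses $j$ and $j+1$ can be nonzero. Direct integration gives $|\widehat b(t)|=q|\sin\pi s|/(2\pi|p|)$. By Lemma~\ref{lem:H}, the integrand of $\Lambda$ therefore satisfies
\begin{equation}\label{eq:pointwise}
\frac{\sin^2\pi s}{\pi^2}H_\pm(s)|v(t)|^2\ \ge\ \frac{4N}q\cdot\frac{|\widehat\Phi(t)|^2}{2+q/|p|}.
\end{equation}
The weight on the right vanishes only at $t=\pm q/2$. This suggests that $\Lambda$ should control the local distance from $\Phi$ to the sinusoids of that frequency. For an interval $I$, let
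$$\osc(I)=\min_{a,a'\in\R}\int_I\big(\Phi(x)-a\cos\pi qx-a'\sin\pi qx\big)^2dx .$$

\begin{lemma}\label{lem:local}
Let $n\ge1$ be an integer, and let $I_1,I_2,\dots$ be finitely many intervals with disjoint interiors and lengths at most $n/q$. There are $g,w\in L^2(\R)$ with
\begin{equation}\label{eq:gw}
\langle\Phi,g\rangle=\|g\|^2=\sum_j\osc(I_j),\qquad\widehat g=p\,\widehat w,\qquad\|w\|\le\frac{4n^2}{q^2(2n-1)}\|g\|.
\end{equation}
Consequently
$$\Lambda\ge\frac{4N}{qK}\sum_j\osc(I_j),$$
where we can take $K=14/3$ if all lengths are at most $1$, and $K=4$ if all are at most $1-1/q$.
\end{lemma}

\begin{proof}
Let $g_j$ be the residual that attains $\osc(I_j)$, extended by zero outside $I_j$, and let
$$w_j(x)=\frac{4\pi}q\int_{-\infty}^x\sin\big(\pi q(x-x')\big)g_j(x')\,dx'.$$
Since $g_j$ is orthogonal to both sinusoids, $w_j$ is supported in $I_j$. Also $w_j''+\pi^2q^2w_j=4\pi^2g_j$, so $p\,\widehat w_j=\widehat g_j$.

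The exponentials $e(-tx)$ with $s\in\frac qn(\Z+\frac12)$ form an orthogonal basis on any interval of length $n/q$. At these frequencies
$$|p|=\frac{q^2}{n^2}\Big|\Big(l+\frac12\Big)\Big(n-l-\frac12\Big)\Big|\ge\frac{q^2(2n-1)}{4n^2}\qquad(l\in\Z).$$
Parseval's identity gives the norm inequality in \eqref{eq:gw} for each pair $g_j,w_j$. The supports are disjoint, so $g=\sum g_j$ and $w=\sum w_j$ satisfy \eqref{eq:gw}.

Now use \eqref{eq:pointwise} and apply the Cauchy--Schwarz inequality twice:
$$\|g\|^4=|\langle\widehat\Phi,\widehat g\rangle|^2\le\frac{q\Lambda}{4N}\int\Big(2+\frac q{|p|}\Big)|\widehat g|^2\le\frac{q\Lambda}{4N}\big(2\|g\|^2+q\|w\|\|g\|\big).$$
So we can take $K=2+4n^2/(q(2n-1))$. For $q\ge2$ this is at most $14/3$ when $n=q$, and at most $4$ when $n=q-1$.
\end{proof}

At a bad gap the local distance can be bounded explicitly. Write $S=\sin(\pi y/2)$ and $C=\cos(\pi y/2)$.

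\begin{lemma}\label{lem:gap}
Let $j$ be a bad gap, let $y=y_j$, and let $n$ be a real number with $1\le n\le q-y$. Let $I\subset[x_j,x_{j+1}]$ be the interval of length $n/q$ centered at the midpoint of the gap. Then $\osc(I)\ge|u_ju_{j+1}|J_n(y)/(2q)$, where
$$J_n(y)=C^2\Big(n-\frac{\sin\pi n}\pi\Big)+\Gamma(y)-\frac{\big(Sy+\frac2\pi C\sin^2\frac{\pi n}2\big)^2}{n+\frac1\pi\sin\pi n}.$$
If $n$ is an integer, then $J_n(y)\ge nC^2+\Gamma(y)-1/n$.
\end{lemma}

\begin{proof}
Put the midpoint at $0$ and use the variable $r=qx$. On $I$ we have $\Phi=aB(r)+a'B(-r)$, where
$$B(r)=\sin\big(\pi(r+y/2)\big)1_{r>-y/2},\qquad a=u_{j+1},\qquad a'=-(-1)^qu_j .$$
Because the gap is bad, $(a+a')^2/4\ge aa'=|u_ju_{j+1}|$. The even part of $\Phi$ is $\frac12(a+a')(\phi(r)+S\cos\pi r)$, where
$$\phi(r)=S\cos\pi r\quad(|r|\le y/2),\qquad\phi(r)=C\sin\pi|r|\quad(|r|>y/2).$$
Discarding the odd part, we see that $q\osc(I)$ is at least $|u_ju_{j+1}|$ times the squared distance from $\phi$ to the multiples of $\cos\pi r$ on $[-n/2,n/2]$. On that interval,
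\begin{gather*}
2\int\phi^2=C^2\Big(n-\frac{\sin\pi n}\pi\Big)+\Gamma(y),\qquad2\int\cos^2\pi r=n+\frac{\sin\pi n}\pi,\\
2\int\phi\cos\pi r=Sy+\frac2\pi C\sin^2\frac{\pi n}2 .
\end{gather*}
So the squared distance is $J_n(y)/2$. For the last assertion, note that $Sy+2C/\pi$ has derivative $\pi yC/2\ge0$ and equals $1$ at $y=1$.
\end{proof}

\subsection{Upper Bounding the Condition Number}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:transfer}(a), we must prove \eqref{eq:goal} when all $y_j\le1-\theta_q$. Place an interval of length $n/q$ at the center of each bad gap. By \eqref{eq:identity} and Lemmas~\ref{lem:local} and~\ref{lem:gap}, it is enough to check that
\begin{equation}\label{eq:check}
J_n(y)\ge\frac{Kq^2\gamma_\pm(y)}N\qquad(0<y\le1-\theta_q).
\end{equation}

First let $q=2$, so that $y\le2/5$. Take $n=3/2$ and $K=14/3$. Lemma~\ref{lem:FT} and the bound $\Gamma(y)\le\pi^2y^3/3$ give $q^2\gamma_\pm/N\le\pi^2y^3/3$ for both signs. The right side of \eqref{eq:check} is thus less than $0.983$. The left side is at least
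$$C^2\Big(\frac32+\frac1\pi\Big)-\frac{(Sy+C/\pi)^2}{3/2-1/\pi}.$$
This expression decreases with $y$, and it exceeds $0.984$ at $y=2/5$.

Now let $q\ge3$, and take $n=q-1$ and $K=4$. We have $\Gamma(y)\le S^3$. Indeed $S^3-\Gamma$ vanishes at $0$ and $1$, and its derivative $\pi(\frac34S-y)\sin\pi y$ is first positive and then negative. Lemma~\ref{lem:FT} bounds the right side of \eqref{eq:check} by $(4+4/n)\Gamma(y)$. So it suffices to prove
\begin{equation}\label{eq:check2}
J_n(y)-\Gamma(y)\ge(3+4/n)S^3 .
\end{equation}
\begin{itemize}
\item If $q=3$, then $y<0.423$ and $S^2<0.38$. The left side of \eqref{eq:check2} is $2C^2-S^2y^2/2>1.20$, and the right side is less than $1.18$.
\item If $q=4$, then $S^2<0.446$. The left side is at least $3C^2-1/3>1.32$, and the right side is less than $1.30$.
\item If $q\ge5$, then $\theta_q\le1/2$, and concavity gives $C\ge\sin(\pi\theta_q/2)\ge\sqrt2\,\theta_q$. Hence $C^2\ge4/(n+4)\ge3/(n+2)$. It follows that $S^2\le\frac{n-1}{n+2}$ and $S\le1-\frac3{2(n+2)}\le\frac{3n+2}{3n+4}$. Therefore
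$$(3+4/n)S^3\le\frac{(3n+2)(n-1)}{n(n+2)}=\frac{3n}{n+2}-\frac1n\le nC^2-\frac1n .$$
\end{itemize}
This proves \eqref{eq:check2} in all cases.
\end{proof}

\section{The Limits of Rounding}

We now show that the rounded bound cannot be improved, and that it fails if the margin is too small.

\subsection{Lower Bounding the Condition Number}\label{sec:progressions}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound we use only that $\tau<q$.

Let $X$ be an arithmetic progression with non-integer step $d$, and let $h(t)=\sum u_je(jt)$. Then
$$u^HM_Xu=\frac1d\int_{-d/2}^{d/2}|h|^2,\qquad\|u\|^2=\int_0^1|h|^2 .$$
The interval $[-d/2,d/2]$ covers one arc of $\R/\Z$ exactly $\lfloor d\rfloor$ times and the complementary arc $\lceil d\rceil$ times. Trigonometric polynomials can concentrate on either arc. So as the progression gets longer, the extreme eigenvalues of $M_X$ tend to $\lfloor d\rfloor/d$ and $\lceil d\rceil/d$.

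A step just below $q$ thus gives an eigenvalue arbitrarily close to $1-1/q$, and a step just above $q$ gives one arbitrarily close to $1+1/q$. Place the two progressions side by side, with all gaps greater than $\tau$. Their sinc matrices are principal submatrices of the sinc matrix of the union. Lemma~\ref{lem:transfer}(b) now gives $\kappa_*(\tau)^2\ge(q+1)/(q-1)$.
\end{proof}

\subsection{One Short Gap}

To break the rounded bound, we shorten one gap of an equispaced set by almost one unit and then perturb the other nodes optimally.

\begin{proof}[Proof of Theorem~\ref{thm:edge}(b)]
Fix a sign $\pm$, an integer $k\ge2$, and complex numbers $\beta_1,\dots,\beta_{k-1}$ with $2\sum_rr|\beta_r|^2<1$. We let $q\to\infty$, and implied constants may depend on the fixed data. Put $T=qk-1$ and $m=T\pm1$. For $0\le j<k$ define
$$A_j=1+\frac1{\sqrt q}\sum_{r=1}^{k-1}\beta_re(\pm rj/k),\qquad f_j=\frac{qj+\pi^{-1}\arg A_j}T,\qquad u_j=(-1)^{qj}|A_j| .$$
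Then $A_j=u_je^{i\pi Tf_j}$. Let $W$ be the matrix \eqref{eq:gram}. The addition formula for the sine gives
$$u^HWu-T\|u\|^2=\pm\Big|\sum_jA_j\Big|^2+\sum_{j\ne l}\Im(A_j\overline{A_l})\cot\pi(f_j-f_l).$$
We have $f_j=j/k+O(1/q)$ and $\Im(A_j\overline{A_l})=O(q^{-1/2})$. So replacing $f_j$ by $j/k$ in the last sum costs $O(q^{-3/2})$. Now use orthogonality of characters and the classical identity
$$\sum_{l=1}^{k-1}\sin\frac{2\pi rl}k\cot\frac{\pi l}k=k-2r\qquad(0<r<k).$$
They yield
$$\pm\big(u^HWu-T\|u\|^2\big)=k^2+\frac kq\sum_r(k-2r)|\beta_r|^2+O(q^{-3/2}),\qquad\|u\|^2=k+\frac kq\sum_r|\beta_r|^2 .$$
For large $q$ it follows that
$$\pm\Big(\frac{u^HWu}{\|u\|^2}-T\Big)=k-\frac2q\sum_rr|\beta_r|^2+O(q^{-3/2})>k-\frac1q=\frac Tq .$$
Thus the conclusion of Theorem~\ref{thm:main}(a) fails for the upper sign, and that of (b) fails for the lower sign.

It remains to compute the separation. In units of $1/T$, all gaps are $q+o(1)$ except the one that wraps around. Hence
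$$T\Delta=q-1+\frac{\arg A_0-\arg A_{k-1}}\pi=q-1+\frac1{\pi\sqrt q}\Im\sum_r\beta_r\big(1-e(\mp r/k)\big)+O(1/q).$$
By the equality case of Cauchy--Schwarz, the supremum over admissible $\beta$ of the coefficient of $q^{-1/2}$ is
$$\Big(\frac2{\pi^2}\sum_{r=1}^{k-1}\frac{\sin^2(\pi r/k)}r\Big)^{1/2}.$$
This tends to $c_*$ as $k\to\infty$. So for $c<c_*$ we can fix $k$ and $\beta$ such that $T\Delta>\tau:=q-1+c/\sqrt q$ for all large $q$.

Finally, take the example with the upper sign and choose $\tau<\tau'<T\Delta$. By Lemma~\ref{lem:transfer}(a), there must be a finite set $X$ with gaps at least $\tau'$ and $\lambda_{\max}(M_X)>1+1/q$. Place it beside a long progression with step just below $q$, as in Section~\ref{sec:progressions}. This gives $\kappa_*(\tau)^2>(q+1)/(q-1)$.
\end{proof}

\section{The Optimal Margin}\label{sec:margin}

The previous section used a single short gap. We now prove that, asymptotically, no other arrangement breaks the rounded bound sooner. We return to the notation of Section~\ref{sec:upper}, and set
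$$U=\frac1q\sum_{j\text{ bad}}|u_ju_{j+1}| .$$
By Lemma~\ref{lem:FT}, the right side of \eqref{eq:identity} is at least $\Lambda-2(1+1/q)U$. So Theorem~\ref{thm:edge}(a) follows from Lemma~\ref{lem:transfer}, Section~\ref{sec:progressions} and the next result.

\begin{theorem}\label{thm:slack}
For all $c,\eta_0>0$ there is a $q_0$ with the following property. If $q\ge q_0$ and all $y_j\le1-c/\sqrt q$, then $\Lambda\ge(1+c^2/c_*^2-\eta_0)U$.
\end{theorem}

The term $c^2/c_*^2$ will come from frequencies near the endpoints of $E$, and the term $1$ from all other frequencies.

\subsection{The Limiting Weight}

For $s>0$ put
$$H_0(s)=Z(s)-1/s,\qquad H_0(-s)=1/s-Z(s+1),$$
with $Z$ as in Lemma~\ref{lem:H}. Let $H_\infty(s)=H_0(\mp s)$. This function is positive and continuous away from $0$, and for each $L$ it is at least a positive constant times $1/|s|$ on $0<|s|<L$. The formulas in the proof of Lemma~\ref{lem:H} give $H_\pm-H_\infty=O_L(1/(q|s|))$ on this set. Thus, as $q\to\infty$,
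\begin{equation}\label{eq:limit}
H_\pm(s)=(1+o(1))H_\infty(s)\qquad\text{uniformly for }0<|s|<L .
\end{equation}
Write $h^{\rm per}(s)=\sum_{r\in\Z}h(s+r)$. Let $G=1/H_\infty^{\rm per}$ and $G_r=\int_0^1G(s)e(rs)\,ds$.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(a)] We have $\sum_r|G_r|<\infty$, $G_0=c_*^2/2$, and $\Re G_r<0$ for $r\ne0$.
\item[(b)] For every $\eta>0$ there are nonnegative $\varphi,\rho\in C_c^\infty(\R)$ with
$$\varphi^{\rm per}=1,\qquad\varphi^2/H_\infty\le\rho,\qquad\rho^{\rm per}\le G+\eta .$$
\end{itemize}
\end{lemma}

\begin{proof}
By reflection we may assume that $H_\infty=H_0$. For $s>0$ we have $\sum_{r\ge0}H_0(s+r)=1+(1-s)Z(s)$. Indeed both sides tend to $0$ at infinity, and both drop by $H_0(s)$ when $s$ increases by $1$. Since $H_0(s)+H_0(-s)=s^{-2}$, we also have $\sum_{r\ge0}H_0(-s-r)=sZ(s)-1$. So for $0<s<1$,
$$H_0^{\rm per}(s)=(1-s)\big(Z(s)+Z(1-s)\big),\qquad G(s)=\frac{\sin^2\pi s}{\pi^2(1-s)}.$$
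The periodic function $G$ is continuous and piecewise smooth, so its Fourier coefficients are summable. Its mean is $c_*^2/2$. For $r\ge1$, the identity
$$2\sin^2\pi s\cos2\pi rs=\sin^2\pi(r+1)s+\sin^2\pi(r-1)s-2\sin^2\pi rs$$
gives
$$2\pi^2\Re G_r=\int_r^{r+1}\frac{\sin^2\pi x}x\,dx-\int_{r-1}^r\frac{\sin^2\pi x}x\,dx<0 .$$

For (b), let $h=H_01_{(-n,n)}$ for a large integer $n$, and let $\varphi_0=h/h^{\rm per}$. Because $H_0\to\infty$ at $0$, the function $\varphi_0$ extends continuously, with value $1$ at $0$ and value $0$ at the other integers. The function $1/H_0$ also extends continuously. We have $\varphi_0^{\rm per}=1$ and $(\varphi_0^2/H_0)^{\rm per}=1/h^{\rm per}$. By Dini's theorem, $1/h^{\rm per}\le G+\eta/2$ if $n$ is large.

Let $\varphi$ be a sufficiently fine mollification of $\varphi_0$; this preserves $\varphi^{\rm per}=1$. Let $\rho$ be a smooth majorant of $\varphi^2/H_0$ that is supported in $(-n-1,n+1)$ and is sufficiently close to $\varphi^2/H_0$ in the uniform norm.
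\end{proof}

The negative sign in (a) means that nearby bad gaps cannot help one another. This is why a single short gap is the critical case.

\subsection{Regular Gaps}

Suppose that Theorem~\ref{thm:slack} is false. Then there is a sequence of counterexamples with a fixed sign $\pm$ and $q\to\infty$. After scaling, they have $U=1$ and $\Lambda<1+c^2/c_*^2-\eta_0$. All asymptotic notation below refers to this sequence and is uniform in the indices.

Extend $(x_j)$ to a sequence indexed by $\Z$, using gaps of length $1$ and zero coefficients. Put
$$A_j=u_je^{-i\pi qx_j},\qquad D_j=A_{j+1}-A_j,\qquad\epsilon_j=\min(1,|y_j|/q),\qquad\omega_j=|D_j|^2+\epsilon_ju_j^21_{|y_j|\ge1/2}.$$
Then $v(t)=\sum A_je(x_js)$. On its support, pulse $j$ equals $\Im(A_je^{i\pi q(x+1/2)})$; we say that it has \emph{amplitude} $A_j$.

\begin{claim}\label{claim:omega}
We have $\sum_j\omega_j=O(1)$ and $\epsilon_j^2u_j^2\le\max(\epsilon_j,1/q)\,\omega_j$.
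\end{claim}

\begin{proof}
On an interval of length $\ell\ge1/(2q)$, a sinusoid of amplitude $B$ has energy at least $\frac12|B|^2(\ell-1/(\pi q))\ge\ell|B|^2/6$. Assume that $q\ge4$.

If $x_{j+1}-x_j\le3/2$, take the interval $I$ of length $\min(1,x_{j+1}-x_j)$ at the center of the gap. It consists of two outer pieces of length at least $1/4$ and a middle piece of length $\epsilon_j$. On the outer pieces $\Phi$ has amplitudes $A_j$ and $A_{j+1}$. On the middle piece its amplitude $A'$ is either $0$ or $A_j+A_{j+1}$. So for some $B\in\mathbb C$,
$$24\osc(I)\ge|A_j-B|^2+|A_{j+1}-B|^2+\epsilon_j1_{|y_j|\ge1/2}|A'-B|^2 .$$
Each of $D_j$ and $A_j$ is a difference of two of the three amplitudes. Hence $\omega_j=O(\osc(I))$.

If $x_{j+1}-x_j>3/2$, take instead the two intervals of length $1/2$ centered at $x_j+1/2$ and $x_{j+1}-1/2$. Half of each carries a pulse, and $\Phi$ vanishes on the other half. In the same way, their oscillations bound $|A_j|^2$ and $|A_{j+1}|^2$, and hence $\omega_j$, up to a constant. All the chosen intervals have disjoint interiors, so Lemma~\ref{lem:local} gives $\sum\omega_j=O(\Lambda)=O(1)$.

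The second assertion is immediate if $|y_j|\ge1/2$. Otherwise $|D_j|$ is at least the distance from $A_j$ to the line $\R e^{-i\pi qx_{j+1}}$, which is $|u_j\sin\pi y_j|\ge2q\epsilon_j|u_j|$.
\end{proof}

Let $R=\lfloor\log q\rfloor$ and $\mu_j=|u_ju_{j+1}|^{1/2}$. Call a bad gap $j$ \emph{regular} if $\sum_{|l-j|\le R}\omega_l\le q^{-1/2}\mu_j^2$. The other bad gaps contribute $O(Rq^{-1/2})$ to $U$, so
\begin{equation}\label{eq:mass}
\frac1q\sum_{j\text{ regular}}\mu_j^2=1-o(1).
\end{equation}

Near a regular gap the configuration is almost a lattice with constant amplitude. To see this, let $j$ be regular and $|l-j|\le R$. Then $|D_l|$ and $\epsilon_l|u_l|$ are at most $q^{-1/4}\mu_j$. Since $\mu_j$ lies between $|A_j|$ and $|A_{j+1}|$, it follows that
\begin{equation}\label{eq:regular}
A_l=(1+o(1))A_j,\qquad|A_j|=(1+o(1))\mu_j,\qquad\epsilon_l=O(q^{-1/4}),\qquad\epsilon_l|u_l|=O(q^{-1/8})\sqrt{\omega_l}.
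\end{equation}
The last estimate comes from the preceding one and Claim~\ref{claim:omega}. Moreover, every bad gap satisfies
\begin{equation}\label{eq:phase}
A_{j+1}\overline{A_j}=\mu_j^2e^{-i\pi(1-y_j)}.
\end{equation}
Comparing this with \eqref{eq:regular} shows that $y_j=1-o(1)$ at regular gaps.

\subsection{Splitting the Slack}

Fix $\eta>0$ and take $\varphi,\rho$ from Lemma~\ref{lem:G}. Fix $L\ge1/\eta$ so that $\varphi$ is supported in $(-L,L)$. Write $\Lambda=\Lambda_{\rm near}+\Lambda_{\rm far}$, where $\Lambda_{\rm near}$ is the integral over those $t$ within distance $L$ of an endpoint of $E$.

\begin{claim}\label{claim:far}
$\Lambda_{\rm far}\ge L/(L+1)-o(1)$.
\end{claim}

\begin{proof}
Take an interval of length $R/q$ at the center of each regular gap, and let $g,w$ be as in \eqref{eq:gw} with $n=R$. Then $\|w\|\le4Rq^{-2}\|g\|$. Since $J_R(y_j)\ge\Gamma(y_j)-1/R=1-o(1)$, Lemma~\ref{lem:gap} and \eqref{eq:mass} give $\|g\|^2\ge1/2-o(1)$.

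On the near set $|p|=O(q)$, so \eqref{eq:pointwise} gives $\|p\widehat\Phi\|_{L^2({\rm near})}=O(q)$. Therefore
$$\|g\|^2=\langle\widehat\Phi,\widehat g\rangle\le\|\widehat\Phi\|_{L^2({\rm far})}\|g\|+\|p\widehat\Phi\|_{L^2({\rm near})}\|w\|\le\big(\|\widehat\Phi\|_{L^2({\rm far})}+o(1)\big)\|g\| .$$
Thus $\|\widehat\Phi\|_{L^2({\rm far})}^2\ge1/2-o(1)$. On the far set $|p|\ge Lq/2$, so the weight of $|\widehat\Phi|^2$ in \eqref{eq:pointwise} is at least $2L/(L+1)-o(1)$.
\end{proof}

\begin{claim}\label{claim:near}
$\Lambda_{\rm near}\ge c^2/(c_*^2+2\eta)-o(1)$.
\end{claim}

\begin{proof}
Put $\xi_l=x_{l+1}-1/2$ and $\xi_l'=x_l+1/2$. Both points lie in $[x_l,x_{l+1}]$, and $\min(1,|\xi_l-\xi_l'|)=\epsilon_l$. Define
$$F(s)=-2i\sin(\pi s)v(t)=\sum_l\Big[D_le(\xi_ls)+A_l\big(e(\xi_ls)-e(\xi_l's)\big)\Big].$$
Since $u$ is real, the two endpoints of $E$ contribute equally. By \eqref{eq:limit},
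\begin{equation}\label{eq:near}
\Lambda_{\rm near}=\frac{1+o(1)}{2\pi^2}\int_{-L}^LH_\infty|F|^2\,ds .
\end{equation}

We test $F$ against $P(s)=\sum_j\alpha_je(\xi_js)$, where $\alpha_j=-i\mu_jA_j/(\sqrt q\,|A_j|)$ for regular $j$, and $\alpha_j=0$ otherwise. By \eqref{eq:mass}, $\|\alpha\|^2=1-o(1)$. For regular $j$ and $|l-j|\le R$, \eqref{eq:regular} gives
\begin{equation}\label{eq:lattice}
\xi_l-\xi_j=l-j+O(Rq^{-1/4}).
\end{equation}
For arbitrary $l$, the interval $[x_l,x_{l+1}]$ is at distance at least $(|l-j|-1)/2$ from $\xi_j$. All error terms below are summed with Young's inequality $\sum_{j,l}|a_ja'_lh_{l-j}|\le\|a\|_2\|a'\|_2\|h\|_1$.

First consider
$$\int\varphi F\overline P=\sum_{j,l}\overline{\alpha_j}\Big[D_l\widehat\varphi(\xi_l-\xi_j)+A_l\big(\widehat\varphi(\xi_l-\xi_j)-\widehat\varphi(\xi_l'-\xi_j)\big)\Big].$$
The function $\widehat\varphi$ is Schwartz. Since $\varphi^{\rm per}=1$, it equals $1$ at $0$ and vanishes at the other integers. For $|l-j|>R$ the bracket is $O(\sqrt{\omega_l}\,|l-j|^{-2})$, because $\epsilon_l|A_l|\le\sqrt{\omega_l}$. For $|l-j|\le R$ it is $D_j1_{l=j}+O(q^{-1/8}\sqrt{\omega_l})$, by \eqref{eq:regular} and \eqref{eq:lattice}. The errors add up to $O(1/R+Rq^{-1/8})=o(1)$.

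Now use \eqref{eq:phase}, together with $c/\sqrt q\le1-y_j=o(1)$. We get
\begin{equation}\label{eq:numerator}
\Re\int\varphi F\overline P=\sum_{j\text{ regular}}\frac{\mu_j^3\sin\pi(1-y_j)}{\sqrt q\,|A_j|}+o(1)\ge\pi c-o(1).
\end{equation}

Next, $\widehat\rho$ is also Schwartz. Splitting at $|l-j|=R$ in the same way gives
\begin{align*}
\int\rho|P|^2&=\sum_{j,l}\alpha_l\overline{\alpha_j}\,\widehat\rho(l-j)+o(1)=\int_0^1\rho^{\rm per}(s)\Big|\sum_j\alpha_je(js)\Big|^2ds+o(1)\\
&\le\eta+\sum_{j,l}\Re\big(\alpha_l\overline{\alpha_j}G_{l-j}\big)+o(1).
\end{align*}
In the last sum, the terms with $|l-j|>R$ add up to $o(1)$, because $\sum|G_r|<\infty$. For $0<|l-j|\le R$, \eqref{eq:regular} gives $\alpha_l\overline{\alpha_j}=(1+o(1))|\alpha_l\alpha_j|$. Since $\Re G_{l-j}<0$, these terms add up to at most $o(1)$. Only the diagonal remains, and so
\begin{equation}\label{eq:denominator}
\int\rho|P|^2\le c_*^2/2+\eta+o(1).
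\end{equation}

Finally, the bound $\varphi^2/H_\infty\le\rho$ and the Cauchy--Schwarz inequality give
$$\Big|\int\varphi F\overline P\Big|^2\le\int_{-L}^LH_\infty|F|^2\cdot\int\rho|P|^2 .$$
The claim now follows from \eqref{eq:near}, \eqref{eq:numerator} and \eqref{eq:denominator}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Along the sequence of counterexamples, Claims~\ref{claim:far} and~\ref{claim:near} give
$$\liminf\Lambda\ge\frac1{1+\eta}+\frac{c^2}{c_*^2+2\eta}.$$
For small $\eta$ this contradicts $\Lambda<1+c^2/c_*^2-\eta_0$.
\end{proof}

Theorem~\ref{thm:slack} also applies between the steps. Fix $0<c\le c_*$, and note that $U\le\|u\|^2/q$. By \eqref{eq:identity} and Lemma~\ref{lem:transfer}, both parts of Theorem~\ref{thm:main} hold with margin $c/\sqrt q$ if $1/q$ in their conclusions is replaced by
$$\frac1q+\frac{1-c^2/c_*^2+o(1)}{q^2}.$$
At this separation, \eqref{eq:classical} gives only $1/q+(1+o(1))/q^2$.

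\end{document}
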